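# The Level Sets of the Newton Decrement of a Polyhedral System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund's projective algorithm for the weighted center of a polyhedral system is driven by a proximity measure γ, whose level sets need not be convex. We study what shapes these sets can have. The measure γ is an increasing function of ℓ, the squared Newton decrement of the weighted logarithmic barrier, scaled so that the smallest weight is one. For every such barrier, with or without a linear term, the set {ℓ < τ} is convex when τ ≤ 4/5, and is empty or star-shaped when τ ≤ 1. At every level it has the homotopy type of a complex of dimension less than 5τ/2, however many variables and constraints there are. The constants 4/5, 1 and 5/2 are all best possible. If the barrier function has a minimizer, then ℓ has no other local minimizer in the interior of the polyhedron. Without a linear term, the infimum of ℓ is the least total weight of the constraints active on a bounded face. On unbounded polyhedra this number is NP-hard to compute.

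**Keywords:** w-center, Newton decrement, proximity measure, central path, quasiconvexity, Morse theory.

## I. Introduction

Let $\mathcal X=\{x\in R^n \mid Ax\le b\}$, where $A$ is $m\times n$ of rank $n$ and $\operatorname{int}\mathcal X=\{x\mid Ax<b\}$ is nonempty. Let $w>0$ be a vector of weights with sum one and smallest entry $\bar w$. Put $\omega_i=w_i/\bar w\ge 1$, and consider

$$f(x)=c^Tx-\sum_{i=1}^m\omega_i\ln(b_i-A_ix),\qquad \ell(x)=\nabla f(x)^T\,\nabla^2f(x)^{-1}\,\nabla f(x). \tag{1.1}$$

When $c=0$, the minimizer $\hat x$ of $f$, if there is one, is the w-center of $\mathcal X$. For general $c$ it is a point on a weighted central path. The number $\sqrt{\ell(x)}$ is the Newton decrement. Our subject is the family of level sets

$$L(\tau)=\{x\in\operatorname{int}\mathcal X\mid \ell(x)<\tau\},\qquad \tau>0 .$$

In Freund's algorithm for the w-center [3], one number $\gamma(x)$ determines the steplength, the objective bound, and the tests for boundedness. It is an increasing function of $\ell(x)$, so the two functions have the same level sets. At the end of [3], Freund reports examples in which a level set of γ is not convex. This leaves open how badly γ can behave. Can convexity fail at small levels? Can γ have false minima? How complicated can a level set be?

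The decrement is the usual measure of proximity in primal barrier methods. Roos and Vial [10] introduced it for linear programming in least-squares form. Nesterov and Nemirovskii [9] showed for all self-concordant functions that $\ell(x)<1$ implies the existence of a minimizer, and that a small decrement bounds the distance to it. Hildebrand [5], [6] has sharpened the analysis of the decrement over one Newton step, in affine and projective settings. These results estimate the size of the decrement below the level one. Apart from Freund's remark, we know of no earlier work on its local minima or on the convexity or topology of its level sets.

We prove the following for every function of the form (1.1).

- $L(\tau)$ is convex for $\tau\le 4/5$. At levels just above $4/5$, convexity fails for a plane quadrilateral with equal weights.
- $L(\tau)$ is empty or star-shaped about $\hat x$ for $\tau\le1$. At every level above $1$ it can be disconnected.
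- $L(\tau)$ has no homology in degrees $5\tau/2$ and above, and $5/2$ cannot be replaced by a smaller constant.
- If $\hat x$ exists, it is the only local minimizer of $\ell$ in $\operatorname{int}\mathcal X$.

The second and fourth statements are compatible because additional components grow from the boundary. When $c=0$ and $\mathcal X$ is bounded, each component originates at the center of a face, at a level equal to the total weight of the constraints active on that face. For $c=0$ and unbounded $\mathcal X$, the same analysis gives the exact infimum of $\ell$. With equal weights it is an integer.

Section II computes the derivatives of $\ell$, and Section III treats local minima. Sections IV, V and VI establish the constants $1$, $4/5$ and $5/2$. Section VII deals with faces and unbounded systems, and Section VIII lists some remaining questions.

## II. The Derivatives of the Decrement

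We assume that any equality constraints have been eliminated. About the weights in (1.1), the proofs use only that $\omega_i\ge1$. Products and quotients of vectors are taken componentwise, and $e=(1,\dots,1)^T$. On $R^m$ we use the inner product $\langle h,h'\rangle=\sum\omega_ih_ih'_i$ and its norm $\|\cdot\|$.

Fix $x\in\operatorname{int}\mathcal X$ and let $s=b-Ax$. The *scaled form* of a direction $z\in R^n$ is $h=-(Az)/s$, the vector of relative changes in the slacks. The scaled forms make up an $n$-dimensional subspace $V$. Let $P$ be the orthogonal projection onto $V$.

Let $d$ be the Newton direction at $x$, let $r$ be its scaled form, and put $u=e-r$. Then $\ell(x)=\|r\|^2$, and the Newton equations say that

$$c^Tz=\langle u,h\rangle\quad\text{for all } z. \tag{2.1}$$

In particular, $r=Pe$ when $c=0$. From (2.1),

$$f(x+z)-f(x)=\sum_i\omega_i\bigl(u_ih_i-\ln(1+h_i)\bigr). \tag{2.2}$$

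If $\ell(x)<1$, then every $|r_i|<1$, so $u>0$. In that case (2.2) shows that $f$ has compact level sets, which gives the known fact that $\hat x$ exists.

**Remark 2.1. Relation to γ.** Let $c=0$. In the notation of Section VI of [3], we have $-y^Td_N=\bar w\ell$ and $d_N^T\tilde Qd_N=\bar w\ell(1-\bar w\ell)$. Lemma 6.1 of [3] then gives

$$\gamma^2=\frac{(1-\bar w)\,\ell}{1-\bar w\ell}.$$

Thus $\ell=1$ corresponds to $\gamma=1$, and $\ell=4/5$ corresponds to $\gamma^2=4(1-\bar w)/(5-4\bar w)$.

**Lemma 2.1.** If $z$ has scaled form $h$, then

$$D\ell[z]=-2\langle ru,h\rangle,\qquad D^2\ell[z,z]=8\|P(uh)\|^2-6\|uh\|^2 .$$

*Proof:* Let $H=\nabla^2f(x)$ and $g=Hz+D^3f[d,z,\cdot]$. Differentiating $Hd=-\nabla f$ shows that the derivative of $d$ along $z$ is $-H^{-1}g$. Differentiating $\ell$ twice, we obtain

$$D\ell[z]=2\nabla f^Tz-D^3f[d,d,z], \tag{2.3}$$

$$D^2\ell[z,z]=-2D^3f[d,z,z]-D^4f[d,d,z,z]+2g^TH^{-1}g. \tag{2.4}$$

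Here $\nabla f^Tz=-\langle r,h\rangle$. The forms $D^3f$ and $D^4f$ are $-2$ and $6$ times the weighted sums of the products of their scaled arguments. This gives the first formula.

Next, $g^Tz'=\langle 2uh-h,h'\rangle$ for every $z'$ with scaled form $h'$. Hence $g^TH^{-1}g=\|2P(uh)-h\|^2$, and (2.4) becomes

$$8\|P(uh)\|^2+\sum_i\omega_ih_i^2\,(4r_i-6r_i^2-8u_i+2).$$

The expression in parentheses equals $-6u_i^2$. ∎

## III. Local Minima

**Theorem 3.1. (No False Minima.)** Suppose that $f$ has a minimizer $\hat x$, as it does when $\mathcal X$ is bounded. At every stationary point of $\ell$ other than $\hat x$, the second derivative of $\ell$ in the Newton direction is negative. Hence $\hat x$ is the only local minimizer of $\ell$ in $\operatorname{int}\mathcal X$.

*Proof:* At a stationary point, Lemma 2.1 gives $P(ru)=0$. Taking $h=r$ in the same lemma, we find

$$D^2\ell[d,d]=-6\|ru\|^2 .$$

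If this is zero, then every $r_i$ is $0$ or $1$. By (2.2), $f(x+td)=f(x)-\ell(x)\ln(1+t)$ for all $t\ge0$. Since $f$ is bounded below, $\ell(x)=0$, and so $x=\hat x$. ∎

**Remark 3.1. Semidefinite Constraints.** The theorem also holds for $f(x)=c^Tx-\ln\det S(x)$ on $\{x\mid S(x)\succ0\}$, where $S$ is an injective affine map into the symmetric matrices. Write $\det S(x+td)=\det S(x)\prod(1+tr_i)$, with $r_i$ real, and put $M_j=\sum r_i^j$. At a stationary point, (2.3) gives $D^3f[d,d,\cdot]=-2Hd$, so $M_3=M_2$. Then (2.4) gives

$$D^2\ell[d,d]=4M_3-6M_4+2M_2=-6\sum r_i^2(1-r_i)^2 .$$

If this vanishes, then $c^Td=M_1-M_2=0$, and the proof ends as before.

**Remark 3.2. Self-Concordance Is Not Enough.** For small $\delta>0$, the function $-4\ln x-4\ln(1-x)+\delta\sin(\ln x)$ is self-concordant on $(0,1)$. With $\theta=\ln x$, its squared decrement as $x\to0$ is

$$\frac{(4-\delta\cos\theta)^2}{4-\delta\cos\theta-\delta\sin\theta}+o(1).$$

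The leading term is periodic and nonconstant, so the decrement has infinitely many local minimizers.

## IV. Star-Shaped Level Sets

**Theorem 4.1.**

(i) If $0<\ell(x)<1$, then $D\ell(x)[\hat x-x]<0$. Hence, for $\tau\le1$, the set $L(\tau)$ is empty or star-shaped about $\hat x$.

(ii) For every $\tau>1$, there is a bounded system with $n=1$, equal weights and $c=0$ for which $L(\tau)$ is disconnected.

The proof uses the following inequality.

**Proposition 4.1.** If $\|r\|<1$, there is a number $\alpha$ such that $(\alpha+2r_i)^2<4(\alpha+r_i)$ for all $i$.

*Proof:* Since $\sum r_i^2<1$, there are $p,q>0$ with $p^2+q^2=1$ and $-q\le r_i\le p$ for all $i$. Let $\alpha=4q/3$. The required inequality is equivalent to

$$16q^2/9<4(1-r_i)(\alpha+r_i).$$

The right side is concave in $r_i$, so it is enough to check the endpoints. At $-q$ it equals $4q(1+q)/3\ge 8q^2/3$. At $p$ it equals $4q^2(\alpha+p)/(1+p)$, which is at least $2q^2$ because $\alpha+p\ge q+p\ge1$. ∎

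*Proof of Theorem 4.1:* (i) Let $\xi=(b-A\hat x)/s>0$, so that $h=\xi-e$ is the scaled form of $\hat x-x$. By Lemma 2.1, we must show that $\langle ru,h\rangle>0$.

The equation $\nabla f(\hat x)=0$ says that $c^Tz'=\langle e/\xi,h'\rangle$ for every $z'$ with scaled form $h'$ at $x$. Comparing with (2.1), we see that $u-e/\xi$ is orthogonal to $V$. With $\alpha$ as in Proposition 4.1, it follows that

$$\langle ru,h\rangle=\langle ru,h\rangle+\langle \alpha h-r,\;u-e/\xi\rangle .$$

Put $\eta_i=u_i\xi_i-1>-1$. Then $u_ih_i=r_i+\eta_i$ and $u_i-1/\xi_i=u_i\eta_i/(1+\eta_i)$. Substitution gives

$$\langle ru,h\rangle=\sum_i\omega_i\,\frac{r_i^2+(\alpha+2r_i)\,r_i\eta_i+(\alpha+r_i)\,\eta_i^2}{1+\eta_i}.$$

By Proposition 4.1, the $i$th numerator is the value at $(r_i,\eta_i)$ of a positive definite quadratic form. Since $r\neq0$, the sum is positive. Applying this at each point of the segment from $x$ to $\hat x$ shows that $\ell$ decreases along the whole segment.

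(ii) Describe $[0,1]$ by $x\ge0$, $x\le1$, and $N\ge 1$ copies of $x\ge-1$. Then

$$\ell(x)=\frac{\bigl(x^{-1}-(1-x)^{-1}+N(1+x)^{-1}\bigr)^2}{x^{-2}+(1-x)^{-2}+N(1+x)^{-2}} .$$

We have $\ell(x)\to1$ as $x\to0$, and $\ell$ vanishes at a point of $(1/2,1)$. On the other hand, $\ell(1/2)=N^2/(N+18)>\tau$ for large $N$. ∎

## V. Convex Level Sets

**Theorem 5.1. (The Convexity Threshold.)**

(i) $L(\tau)$ is convex for every $\tau\le4/5$.

(ii) For every $\tau\in(4/5,2)$, there is a plane quadrilateral with equal weights and $c=0$ for which $L(\tau)$ is not convex.

**Remark 5.1. Neighborhoods of the Central Path.** For a linear program and a fixed barrier parameter, the proximity measure of Roos and Vial [10] is $\sqrt\ell$, with equal weights. Its open neighborhoods are therefore convex up to the radius $2/\sqrt5=.894\ldots$, and no larger radius works for all linear programs.

Statement (i) follows from a bound on a condition number.

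**Lemma 5.1.** Let $r\in R^m$ satisfy $\ell=\|r\|^2<4/5$, and let $u=e-r$. Suppose $r^\perp\ne\{0\}$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme values of $\langle k,k/u\rangle$ over unit vectors $k\in r^\perp$. Then $\mu_{\max}<3\mu_{\min}$.

The idea is that orthogonality to $r$ prevents $k$ from concentrating on a single large entry of $r$. In the extreme case, each of the values $3/5$ and $-1/5$ occurs twice in $r$. We prove the lemma by means of two propositions, under the same hypotheses on $r$.

For a sign $\epsilon=\pm1$ and a number $t>0$, put $y=\epsilon r$. Call the pair $(\epsilon,t)$ *attained* if some nonzero $k\in r^\perp$ satisfies

$$\sum_i\omega_ik_i^2\,(y_i-t)/u_i\ge0. \tag{5.1}$$

In that case some $y_i\ge t$, and so $t<1$. The function

$$\varphi(\zeta)=\frac{1-\epsilon\zeta}{t-\zeta}$$

is then positive and increasing on $(-1,t)$.

**Proposition 5.1.** Suppose $(\epsilon,t)$ is attained. Let $J$ be an index set containing every $i$ with $y_i\ge t$, and put

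$$E=\sum_{i\in J}\omega_ir_i^2,\qquad R=\sum_{i\notin J}\omega_ir_i^2\varphi(y_i),\qquad \alpha=\max_iy_i .$$

If $E<2t^2$, then $t<\alpha<\sqrt2\,t$. Moreover, with $\beta=\sqrt{2t^2-\alpha^2}$,

$$\frac{\alpha^2(1-\epsilon\alpha)}{\alpha-t}\le(E-\alpha^2)\varphi(\beta)+R, \tag{5.2}$$

$$2(1+\sqrt2)\,t\,(1-\sqrt2\,\epsilon t)+(2t^2-E)\varphi(\beta)\le R. \tag{5.3}$$

*Proof:* Since $E<2t^2$ and $\omega_i\ge1$, exactly one index $j$ has $y_j\ge t$, and $\alpha=y_j<\sqrt2\,t$. By (5.1),

$$\omega_jk_j^2(\alpha-t)/u_j\ \ge\ B,\qquad\text{where } B=\sum_{i\ne j}\omega_ik_i^2/\varphi(y_i).$$

If $B=0$, then $k$ is supported on $j$, and $\langle k,r\rangle=0$ forces $k=0$. Thus $B>0$, $k_j\neq0$ and $\alpha>t$. From $\langle k,y\rangle=0$ and the Cauchy–Schwarz inequality,

$$(\omega_jk_j\alpha)^2\le B\sum_{i\ne j}\omega_iy_i^2\varphi(y_i).$$

These two inequalities, with $\omega_j\ge1$, give

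$$\frac{\alpha^2u_j}{\alpha-t}\le\sum_{i\ne j}\omega_iy_i^2\varphi(y_i).$$

The sum of $\omega_iy_i^2$ over $J\setminus\{j\}$ is at most $E-\alpha^2<\beta^2$. Hence $y_i<\beta$ for those indices, and (5.2) follows.

Next, since $\alpha^2-t^2=t^2-\beta^2$,

$$\frac{\alpha^2(1-\epsilon\alpha)}{\alpha-t}-\beta^2\varphi(\beta)=2\left[t+(1-\epsilon t)\,\frac{\alpha^2+\alpha\beta+\beta^2}{\alpha+\beta}-2\epsilon t^2\right].$$

The fraction on the right equals $\frac{\alpha+\beta}{2}+\frac{t^2}{\alpha+\beta}\ge\sqrt2\,t$. The right side is therefore at least $2(1+\sqrt2)t(1-\sqrt2\epsilon t)$. Combining this with (5.2) and $E-\alpha^2=\beta^2-(2t^2-E)$ gives (5.3). ∎

**Proposition 5.2.** If $(\epsilon,t)$ is attained and $t^2(1-\epsilon t)\ge.118$, then $\sum_{y_i>0}\omega_ir_i^2\ge2t^2$.

*Proof:* Suppose not, and apply Proposition 5.1 with $J=\{i\mid y_i>0\}$. Since $\varphi(0)=1/t$, we have $\varphi(\beta)\ge1/t$ and $R\le(\ell-E)/t$. Multiplying (5.3) by $t$ gives

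$$(4+2\sqrt2)\,t^2(1-\epsilon t)\le\ell .$$

The left side exceeds $4/5$, a contradiction. ∎

*Proof of Lemma 5.1:* Suppose $\mu_{\max}\ge3\mu_{\min}$. Put $\rho=1-1/\mu_{\max}<1$ and $\sigma=2-3\rho$, so that $\mu_{\min}\le1/(1+\sigma)$. We have

$$\frac1{u_i}-\frac1{1-\rho}=\frac{r_i-\rho}{u_i(1-\rho)},\qquad \frac1{1+\sigma}-\frac1{u_i}=\frac{-r_i-\sigma}{u_i(1+\sigma)}.$$

Hence $(+1,\rho)$ is attained if $\rho>0$, and $(-1,\sigma)$ is attained if $\sigma>0$. In particular $\sigma<1$, so $\rho>1/3$ and some $r_i\ge\rho$. Note also that

$$2\rho^2+2\sigma^2=4/5+20(\rho-3/5)^2\ge4/5. \tag{5.4}$$

We reach a contradiction in each of three cases.

*Case 1.* ($\rho\le.48$.) Here $\sigma\ge.56$, and Proposition 5.2 applies to $(-1,\sigma)$. Thus $\ell\ge\rho^2+2(2-3\rho)^2$. This expression is decreasing for $\rho\le.48$ and exceeds $.85$ at $\rho=.48$.

*Case 2.* ($.48\le\rho\le.56$.) Here $\rho^2(1-\rho)>.119$ and $\sigma\ge.32$. Proposition 5.2 applies to both pairs, so $\ell\ge2\rho^2+2\sigma^2\ge4/5$.

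*Case 3.* ($\rho\ge.56$.) Let $\theta=(3\rho-1)/2$, so that $0<\theta<\rho$, and let $E_+=\sum_{r_i>\theta}\omega_ir_i^2$. We first show that

$$E_+\ge2\rho^2. \tag{5.5}$$

Suppose not, and apply Proposition 5.1 to $(+1,\rho)$ with $J=\{i\mid r_i>\theta\}$. Here $\varphi(\theta)=3$, so $R\le3(\ell-E_+)$.

If $\varphi(\beta)\ge3$, then (5.3) gives

$$(2+2\sqrt2)\rho-(2\sqrt2-2)\rho^2\le3\ell<2.4 .$$

This is impossible, since the left side is increasing on $[0,1]$ and exceeds $2.44$ at $\rho=.56$.

If $\varphi(\beta)<3$, then (5.2) gives $\alpha^2(1-\alpha)<3(\alpha-.56)(.8-\alpha^2)$. This is also impossible, since for $0\le\alpha\le1$,

$$\alpha^2(1-\alpha)-3(\alpha-.56)(.8-\alpha^2)=(2\alpha+2.34)(\alpha-.755)^2+.0101415-.00665\,\alpha>0 .$$

This proves (5.5).

If $\sigma\le0$, then $\ell\ge2\rho^2\ge8/9$. If $0<\sigma\le.115$, then some $r_i\le-\sigma$, and

$$\ell\ge2\rho^2+\sigma^2=(8-8\sigma+11\sigma^2)/9>.802 .$$

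Finally, let $\sigma>.115$. Apply Proposition 5.1 to $(-1,\sigma)$ with $J=\{i\mid r_i\le\theta\}$. Its hypothesis holds because $E=\ell-E_+<2\sigma^2$, by (5.4) and (5.5). For this pair, $\varphi(-\theta)=1$ and $\varphi(-\rho)=1/2$. Hence $\varphi(\beta)\ge1$. Since some $r_i\ge\rho$, we also have $R\le E_+-\rho^2/2$. Now (5.3) gives

$$(2+2\sqrt2)\sigma+(6+2\sqrt2)\sigma^2\le\ell-\rho^2/2<.65 ,$$

whereas the left side exceeds $.67$. ∎

*Proof of Theorem 5.1:* (i) We first show that

$$\ell(x)<4/5,\quad z\ne0,\quad D\ell[z]=0\qquad\text{imply}\qquad D^2\ell[z,z]>0. \tag{5.6}$$

Let $h$ be the scaled form of $z$, and let $k=uh$. Then $k\neq0$, and $k\in r^\perp$ by Lemma 2.1. Let $\Pi$ be the orthogonal projection onto $r^\perp$. The operator $Ck'=\Pi(k'/u)$ on $r^\perp$ is self-adjoint, with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. As in the usual proof of the Kantorovich inequality, take $a=2/(\mu_{\min}+\mu_{\max})$. By Lemma 5.1,

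$$\|k-aCk\|\le\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\,\|k\|<\tfrac12\|k\| .$$

The vector $Ck=\Pi h$ is a combination of $h$ and $r$, so it lies in $V$. Therefore $\|k-Pk\|<\frac12\|k\|$, that is, $\|Pk\|^2>\frac34\|k\|^2$. Lemma 2.1 now gives (5.6).

By (5.6), on any segment contained in $L(\tau)$, the function $\ell$ takes its maximum at an endpoint. Consider the set of pairs $(x,x')\in L(\tau)\times L(\tau)$ for which $[x,x']\subset L(\tau)$. This set is open and contains the diagonal. It is also relatively closed, because the bound $\ell\le\max\{\ell(x),\ell(x')\}$ on the segment passes to the limit. Since $L(\tau)$ is connected by Theorem 4.1, the set contains all pairs.

(ii) Let $\nu>3$ and $v=(\nu+1)/(\nu^2+1)$, so that $v<1<\nu v$. Put

$$u=(v,\,v,\,\nu v,\,\nu v),\qquad r=e-u,\qquad h=(\sqrt\nu,\,-\sqrt\nu,\,1,\,-1).$$

The slacks $s(x)=e+x_1r+x_2h$ define a quadrilateral. The vector $u$ is orthogonal to $r$ and $h$, so $r=Pe$ is the scaled Newton direction at $x=0$. Hence

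$$\ell(0)=2(\nu-1)^2/(\nu^2+1),$$

and we can choose $\nu>3$ so that $\ell(0)=\tau$.

Both $h$ and $uh$ are orthogonal to $r$. So the derivative of $\ell$ in $x_2$ vanishes at $0$, and

$$\frac{\|P(uh)\|^2}{\|uh\|^2}=\frac{\langle uh,h\rangle^2}{\|h\|^2\|uh\|^2}=\frac{4\nu}{(\nu+1)^2}<\frac34 .$$

By Lemma 2.1, the second derivative in $x_2$ is negative. For small $\delta>0$, the points $(0,\pm\delta)$ lie in $L(\tau)$ and their midpoint does not. ∎

## VI. The Topology of Higher Level Sets

At higher levels, $\ell$ can fail to be convex in only a limited number of directions.

**Theorem 6.1.**

(i) At every $x\in\operatorname{int}\mathcal X$, the Hessian of $\ell$ has at most $\frac52\ell(x)$ negative eigenvalues.

(ii) Every nonempty $L(\tau)$ is homotopy equivalent to a CW complex of dimension less than $5\tau/2$.

(iii) For every $\delta>0$ and all sufficiently large $n$, there is a bounded system in $R^n$, with $2n+1$ constraints, equal weights and $c=0$, such that $H_{n-1}(L(\tau))\ne0$ for some $\tau<(2/5+\delta)n$.

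*Proof of (i):* Let $j$ be the number of negative eigenvalues. For any $a>0$, the inequality $\|2P(uh)-ah\|^2\ge0$ and Lemma 2.1 give

$$\tfrac12D^2\ell[z,z]\ \ge\ \sum_i\omega_ih_i^2\,(3u_i-a)(a-u_i).$$

Let $N(a)$ be the number of indices with $u_i>a$ or $u_i<a/3$. The Hessian is positive semidefinite on the subspace where the corresponding $h_i$ vanish. Hence $j\le N(a)$.

We average this bound over $1\le a\le3$ with the weight

$$\psi(a)=\min\{2(a-1),\ 2(3-a)/9\},$$

whose integral is $2/5$. The integral of $\psi$ over $\{a<u_i\}$ is at most $\max\{u_i-1,0\}^2$. Its integral over $\{a>3u_i\}$ is at most $\max\{1-u_i,0\}^2$. Therefore

$$\tfrac25\,j\le\int_1^3\psi(a)N(a)\,da\le\sum_ir_i^2\le\ell(x). \qquad∎$$

*Proof of (ii):* We follow the method of Andreotti and Frankel [1]. For $x^0\in R^n$, the function

$$\Phi(x)=\frac1{\tau-\ell(x)}+\sum_i\frac1{b_i-A_ix}+(x-x^0)^T(x-x^0)$$

is smooth on $L(\tau)$, and all sets $\{\Phi\le K\}$ are compact. By Sard's theorem, its critical points are nondegenerate for almost every $x^0$. Since $\nabla^2\Phi\succeq(\tau-\ell)^{-2}\nabla^2\ell$, statement (i) shows that each critical point has index less than $5\tau/2$.

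A manifold carrying such a function is homotopy equivalent to a CW complex with one cell of dimension $j$ for each critical point of index $j$ (Milnor [8], Theorem 3.5). ∎

*Proof of (iii):* We construct a strict local maximum of $\ell$ at a low level. Fix $\nu>3$ with $(\nu-1)^2/(\nu^2+1)<2/5+\delta$, and let $v_0=(\nu+1)/(\nu^2+1)$. For $v$ slightly below $v_0$, the following numbers are positive:

$$p=1-v,\qquad q=\nu v-1,\qquad a_1=pv-q\nu v,\qquad a_2=p^2v+q^2\nu v,\qquad T=a_2/a_1 .$$

As $v\uparrow v_0$, we have $a_1\to0$ while $a_2$ has a positive limit, so $T\to\infty$. By continuity, for every large integer $n$ we can choose $v$ so that

$$n=T(T-1)/a_1 ,$$

with $v\to v_0$ as $n\to\infty$.

Divide $R^{2n+1}$ into blocks of sizes $n$, $n$ and $1$. Put

$$r=(pe,\,-qe,\,T),\qquad V_0=\{(\sqrt\nu\,t,\ t,\ 0)\mid t\in R^n,\ e^Tt=0\},\qquad V=\operatorname{span}(r)\oplus V_0 .$$

Let $\mathcal X$ be the $n$-dimensional system whose slack vectors are the nonnegative points of $e+V$, with $x=0$ corresponding to $e$. If $\alpha r+h_0\ge0$ with $h_0\in V_0$, summing over each of the first two blocks gives $\alpha=0$, and then $h_0=0$. So $\mathcal X$ is bounded.

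Let $u=e-r=(ve,\ \nu ve,\ 1-T)$. The vectors $u$ and $ru$ are constant on blocks, so they are orthogonal to $V_0$. Also,

$$\langle u,r\rangle=na_1-T(T-1)=0,\qquad \langle ru,r\rangle=na_2-T^2(T-1)=0 .$$

Thus $r$ is the scaled Newton direction at $0$, and $0$ is a stationary point of $\ell$.

Let $h=\alpha r+h_0$ with $h_0\in V_0$. The vector $uh_0$ has sum zero on each block, so it is orthogonal to $r$ and to $ru$. Its projection onto $V$ is $\frac{2\nu v}{\nu+1}h_0$. Lemma 2.1 gives

$$D^2\ell[z,z]=-6\alpha^2\|ru\|^2+\left(\frac{32\nu}{(\nu+1)^2}-6\right)\|uh_0\|^2,$$

which is negative for $h\neq0$.

Put $\tau=\ell(0)$. Then $L(\tau)$ contains a small sphere about $0$ but does not contain $0$. This sphere is nonzero in $H_{n-1}(R^n\setminus\{0\})$, and hence in $H_{n-1}(L(\tau))$. Finally,

$$\frac\tau n=p^2+q^2+\frac{a_1T}{T-1}\ \longrightarrow\ \frac{(\nu-1)^2}{\nu^2+1}<\frac25+\delta. \qquad∎$$

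## VII. Faces and Unbounded Systems

In this section $c=0$. For a nonempty face $G$ of $\mathcal X$, let $I(G)$ be the set of constraints active on all of $G$, and let

$$\omega(G)=\sum_{i\in I(G)}\omega_i .$$

We count $\mathcal X$ as a face, with $\omega(\mathcal X)=0$. The constraints outside $I(G)$ define a barrier on the relative interior of $G$. Let $\ell_G$ be its squared decrement, taken to be zero at a vertex. If $G$ is bounded, we call the minimizer of this barrier the center of $G$.

**Theorem 7.1. (Components.)** Let $c=0$ and let $\mathcal X$ be bounded. For each component $K$ of $L(\tau)$, there is a face $G$ such that $\inf_K\ell=\omega(G)$ and the center of $G$ lies in the closure of $K$ and of no other component. In particular, the number of components is at most the number of faces with $\omega(G)<\tau$.

**Theorem 7.2. (The Infimum.)** Let $c=0$. Whether or not $\mathcal X$ is bounded,

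$$\inf_{\operatorname{int}\mathcal X}\ell=\min\{\omega(G)\mid G\text{ is a nonempty bounded face of }\mathcal X\}.$$

**Remark 7.1. The Boundedness Test.** The test $\gamma<1$ of [3] certifies that $\mathcal X$ is bounded. Theorem 7.2 gives a meaning to larger values as well. With equal weights, a point with $\ell<j+1$, where $j$ is an integer, certifies a bounded face on which at most $j$ constraints are active. Conversely, every such face yields such a point.

Both theorems rest on an extension of $\ell$ to the boundary.

**Lemma 7.1.** For $x$ in the relative interior of a face $G$, define $\ell(x)=\omega(G)+\ell_G(x)$. The resulting function is continuous on $\mathcal X$.

*Proof:* Write $s(x)=b-Ax$ and $\Omega=\sum\omega_i$. For $x$ in the relative interior of $G$, we claim that

$$\ell(x)=\min\Bigl\{\sum_i\omega_i\bigl(1-\pi_is_i(x)\bigr)^2\ \Big|\ \sum_i\omega_i\pi_iA_i=0\Bigr\}, \tag{7.1}$$

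$$\ell(x)=\Omega-\min\Bigl\{\sum_{i\notin I(G)}\omega_i\,\frac{s_i(z)^2}{s_i(x)^2}\ \Big|\ z\in\operatorname{aff}G\Bigr\}. \tag{7.2}$$

At an interior point these say that

$$\|Pe\|^2=\operatorname{dist}(e,V^\perp)^2=\Omega-\operatorname{dist}(e,V)^2 .$$

The first equality is the least-squares formula of [10]. At a boundary point, apply the same identities to the barrier of $G$. In (7.1), the active constraints contribute $\omega(G)$. Their multipliers are free, so the remaining condition is that $\sum_{i\notin I(G)}\omega_i\pi_iA_i$ vanish on directions parallel to $G$. This proves the claim.

Formula (7.1) shows that $\ell$ is upper semicontinuous. For lower semicontinuity, let $z$ attain the minimum in (7.2) at $x$. The smallest face containing a nearby point $x'$ contains $G$, so $z$ is admissible at $x'$. The additional terms vanish because $s_i(z)=0$ for $i\in I(G)$. Hence $\liminf_{x'\to x}\ell(x')\ge\ell(x)$. ∎

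*Proof of Theorem 7.1:* Let $x^0$ minimize $\ell$ over the closure of $K$. Then $\ell(x^0)<\tau$, so there is an open ball $B$ about $x^0$ with $\ell<\tau$ on $B\cap\mathcal X$. The convex set $B\cap\operatorname{int}\mathcal X$ meets $K$, and therefore lies in $K$. It follows that $x^0$ is in the closure of no other component, and that it is a local minimizer of $\ell$ on $\mathcal X$.

Let $G$ be the smallest face containing $x^0$. Then $x^0$ is a local minimizer of $\ell_G$. By Theorem 3.1 applied to $G$, it is the center of $G$, and so $\ell(x^0)=\omega(G)$. ∎

*Proof of Theorem 7.2:* At the center of a bounded face $G$ we have $\ell=\omega(G)$. By Lemma 7.1, the infimum is at most $\omega(G)$.

Conversely, start from any $x\in\operatorname{int}\mathcal X$. If the smallest face containing the current point is unbounded, choose a ray of that face and move in the opposite direction. No slack increases. Since $A$ has rank $n$, some slack decreases, so we reach a smaller face. After at most $n$ moves we reach a point $z$ in a bounded face $G$, with $0\le s(z)\le s(x)$. By (7.2) at $x$,

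$$\ell(x)\ge\sum_i\omega_i\Bigl(1-\frac{s_i(z)^2}{s_i(x)^2}\Bigr)\ge\omega(G). \qquad∎$$

**Corollary 7.1.** For possibly unbounded systems, deciding whether $L(\tau)$ is nonempty is NP-hard. This holds even with $c=0$, equal weights, and all entries of $A$ and $b$ in $\{0,\pm1\}$.

*Proof:* Let $N$ be the node–arc incidence matrix of a directed graph, and let

$$\mathcal X=\{x\mid x\ge0,\ -e\le Nx\le e\}.$$

The arcs whose variables vanish on a bounded face must meet every directed cycle. Otherwise the indicator vector of a cycle would be a ray of that face.

Conversely, let $I$ be a set of arcs meeting every directed cycle. The face defined by $x_i=0$ for $i\in I$ is bounded, because an acyclic graph carries no nonzero nonnegative circulation. Giving the other arcs a small positive value shows that exactly $|I|$ constraints are active on all of this face.

By Theorem 7.2, $\inf\ell$ is the size of a minimum feedback arc set. Deciding whether this size is below a given bound is NP-complete (Karp [7]). ∎

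## VIII. Concluding Remarks

**Convexity of the Function.** By Theorems 5.1 and 6.1(i), $\ell$ is a convex function on the convex set $L(2/5)$. We have not determined the largest level for which this stronger property always holds.

**Sources of the Methods.** Condition (5.6) is a form of the classical second-order test for quasiconvexity; see Crouzeix [2]. The Cauchy–Schwarz step in Proposition 5.1 is an inequality version of the secular equation for a constrained eigenvalue problem; see Golub [4]. What is special here is that the single vector $r$ determines both the diagonal matrix and the constraint.

**Other Barriers.** Theorem 3.1 extends to semidefinite constraints, but not to all self-concordant functions. The proofs in Sections IV through VI use the polyhedral structure. We do not know the thresholds for convexity and star-shapedness for the log-determinant barrier.

**Behavior Along the Iterates.** Freund [3] also reports that γ can increase from one iteration to the next. Our results concern γ as a function on the polyhedron, and they do not change the iteration bounds of his algorithm. They do show that, for a bounded system, γ can be decreased by an arbitrarily small move from every interior point other than the w-center.

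## References

[1] Andreotti, A., and T. Frankel. 1959. The Lefschetz theorem on hyperplane sections, **Annals of Mathematics** 69, 713–717.

[2] Crouzeix, J.-P. 1980. On second order conditions for quasiconvexity, **Mathematical Programming** 18, 349–352.

[3] Freund, R.M. 1988. Projective transformations for interior point methods, part II: analysis of an algorithm for finding the weighted center of a polyhedral system, M.I.T. Sloan School working paper 2050-88.

[4] Golub, G.H. 1973. Some modified matrix eigenvalue problems, **SIAM Review** 15, 318–334.

[5] Hildebrand, R. 2019. Projectively self-concordant barriers, arXiv:1909.01883.

[6] Hildebrand, R. 2021. Optimal step length for the Newton method: case of self-concordant functions, **Mathematical Methods of Operations Research** 94, 253–279.

[7] Karp, R.M. 1972. Reducibility among combinatorial problems, in **Complexity of Computer Computations**, Plenum, New York, 85–103.

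[8] Milnor, J. 1963. **Morse Theory**, Princeton University Press, Princeton.

[9] Nesterov, Yu., and A. Nemirovskii. 1994. **Interior-Point Polynomial Algorithms in Convex Programming**, SIAM, Philadelphia.

[10] Roos, C., and J.-Ph. Vial. 1992. A polynomial method of approximate centers for linear programming, **Mathematical Programming** 54, 295–305.
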